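# LOGARITHMIC CONVERGENCE OF PARTICLE FILTERS AND A PHASE TRANSITION IN THE NONLINEAR ESTIMATION OF POINT VORTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear filtering of finitely many planar point vortices, with the unregularized Biot–Savart kernel and independent Brownian forcing, from noisy velocity measurements at one fixed point. The prior has a positive density with bounded planar marginals. We prove that the branching particle filter with $n$ particles and a fixed branching step approximates the unnormalized filter with mean error of exact order $(\log n)^{-1/2}$, at every level of observation noise. The normalized filter obeys the same upper bound, which is attained when the noise is large. We also prove a phase transition. For large noise, a modified particle filter converges at an algebraic rate whose exponent tends to $1/2$ as the noise grows. For small noise, the best approximation of the likelihood from observations at $M$ prescribed times has mean relative error of exact order $1/\log M$.

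*2020 Mathematics Subject Classification.* Primary 60G35, 65C35; Secondary 76B47.

*Key words and phrases.* Nonlinear filtering, point vortices, singular sensor, particle filter, phase transition.

## 1. Introduction

Locating vortices from a few fixed instruments is a basic task of data assimilation in aerodynamics and geophysics [10], [13]. S. S. Sritharan and M. Xu [21] posed it as a nonlinear filtering problem for a stochastic vortex model, and obtained a mean square error $O(1/n)$ for a branching filter with $n$ particles. In their theorem the Biot–Savart kernel is regularized, and the observation function along the signal is dominated by a deterministic function of time. This excludes the most natural measurement, the fluid velocity at a fixed point, which grows like the inverse distance to the nearest vortex. Here we remove the regularization and treat that measurement.

The convergence theory of particle filters is developed in [1], [6], [8], and extended to unbounded test functions in [9]. The filtering equations are known for unbounded sensors [3] and without the finite energy condition [12]. Failure of particle filters has mostly been associated with high dimension [4]. To our knowledge, no convergence rate was known for the singular velocity sensor. We shall see that the Monte Carlo rate is lost even for one vortex.

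We first fix the filtering notation. A Markov signal $X$ is observed on a finite time interval $[0,T]$ through
$$dY_t=h(X_t)\,dt+dB_t,\qquad Y_0=0, \tag{1.1}$$
where the Brownian motion $B$ is independent of $X$. Define the *energy* and the likelihood ratio by
$$A(I)=\int_I|h(X_s)|^2ds,\qquad Z_{s,t}=\exp\Big(\int_s^t h(X_v)\cdot dY_v-\tfrac12A([s,t])\Big),$$
and write $A_t=A([0,t])$, $Z_t=Z_{0,t}$. Suppose that $A_T<\infty$ almost surely. Let $\tilde P$ make $Y$ a Brownian motion independent of $X$. Given $X$, the variable $Z_T$ is lognormal with mean one, and (1.1) holds under $dP=Z_T\,d\tilde P$. If $\mathcal Y_t$ is the observation filtration, the unnormalized filter and the filter are
$$\rho_t(\varphi)=\tilde E[\varphi(X_t)Z_t\,|\,\mathcal Y_t],\qquad \pi_t(\varphi)=\rho_t(\varphi)/\rho_t(1).$$
The first is the object described by the Zakai equation, and $\rho_t(1)$ is the likelihood of the data.

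If $\zeta$ depends only on the observations up to time $t$ and on independent simulation randomness, then
$$E\zeta=\tilde E[\rho_t(1)\zeta]. \tag{1.2}$$
Thus, for an approximation $\bar\rho_t$, the quantity $\tilde E|\bar\rho_t(1)-\rho_t(1)|$ is the mean relative error of the likelihood under the physical measure $P$. Moreover, if $\bar\rho_t=\bar\rho_t(1)\bar\pi_t$ with $\bar\pi_t$ a probability measure, and $|\varphi|\le1$, then
$$E|\bar\pi_t(\varphi)-\pi_t(\varphi)|\le\tilde E|\bar\rho_t(\varphi)-\rho_t(\varphi)|+\tilde E|\bar\rho_t(1)-\rho_t(1)|. \tag{1.3}$$

Our signal consists of $N\ge1$ point vortices with arbitrary nonzero circulations and independent Brownian forcing. The prior has a positive density with bounded planar marginals. The velocity at the origin is measured in white noise of size $\sigma$. As in [21], particles follow the exact law of the signal. We obtain the following results.

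1. For every $\sigma$ and every fixed branching step, the filter $\rho^n$ of [1], [21] satisfies
$$\tilde E|\rho^n_t(\varphi)-\rho_t(\varphi)|\asymp(\log n)^{-1/2}$$
for every bounded $\varphi\ge0$ that is not almost everywhere zero (Theorem 5.3).
2. The normalized filter obeys the same upper bound. For large $\sigma$ it is attained at each time by some continuous test function. For every $\sigma$, an algebraic rate already fails before the first branching (Theorem 5.5).
3. For large $\sigma$ the obstacle can be removed. Cutting off the sensor and letting each particle branch according to its own energy gives mean square error $O(n^{-1+\eta})$, with $\eta$ as small as we wish if $\sigma$ is large enough (Theorem 6.3).
4. For small $\sigma$ the likelihood itself is hard to approximate. Cutting off the sensor at radius $\varepsilon$ causes an error of order $1/\log(1/\varepsilon)$. The best error from $M$ prescribed observation times is of order $1/\log M$ (Theorem 6.6). For large $\sigma$ both errors are algebraic, as they are for smooth sensors [17].

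The proofs rest on one contrast. The energy of one path has the heavy tail $u^{-1/2}$, as does the clock of planar Brownian motion [20]. The overlap of two independent paths has an exponential tail, which is a form of Hardy's inequality in dimension four (compare [2]). Hence the posterior gives mean mass of order $(\log n)^{-1/2}$ to paths that none of the $n$ particles imitates.

Several ideas come from other problems. Truncation and change of measure were used for importance sampling by S. Chatterjee and P. Diaconis [5]. Two-replica computations are standard for directed polymers, where they identify a weak disorder phase [14]. Our test for small noise is related to the detection of a randomly started square-root signal by B. Davis and I. Monroe [7]. The filtering phase transitions of [19] are of another kind, concerning long-time behavior in infinite dimensions.

Section 2 describes the model and the tail of the energy. Section 3 contains the overlap estimates, and Section 4 defines the two algorithms. The logarithmic rate is proved in Section 5 and the phase transition in Section 6.

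## 2. Stochastic Point Vortex Model

Let $K(z)=z^\perp/(2\pi|z|^2)$, where $z^\perp=(-z_2,z_1)$. Fix $\nu>0$ and nonzero real numbers $\Gamma_1,\dots,\Gamma_N$. The signal $X=(X^1,\dots,X^N)$ solves
$$dX^i_t=\sum_{j\ne i}\Gamma_jK(X^i_t-X^j_t)\,dt+\sqrt{2\nu}\,dW^i_t, \tag{2.1}$$
with independent planar Brownian motions $W^i$. We assume throughout that $X_0$ has a strictly positive density $p_0$ and that each $X_0^i$ has a bounded density. Any nondegenerate Gaussian prior is allowed.

The velocity at the origin and the observation function are
$$U(x)=\sum_i\Gamma_iK(-x_i),\qquad h=U/\sigma .$$
For $0<\varepsilon\le\frac12$, let $h_\varepsilon$ be obtained by replacing $K(z)$ with $z^\perp/(2\pi(|z|\vee\varepsilon)^2)$ in $h$. This averages the velocity over a disc of radius $\varepsilon$. The corresponding objects are denoted by $A^\varepsilon$, $Z^\varepsilon$, $\rho^\varepsilon$, and the dynamics (2.1) are unchanged. Put
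$$r(x)=\min_i|x_i|,\qquad r_s=r(X_s),\qquad \beta=\frac{1}{2\pi\sigma}\sum_i|\Gamma_i|,\qquad L=\log(1/\varepsilon).$$
Then $|h|\le\beta/r$ and $|h-h_\varepsilon|\le\beta r^{-1}1_{\{r<\varepsilon\}}$. Also
$$|h_\varepsilon|^2\le\beta^2(r\vee\varepsilon)^{-2}\le\beta^2\Big(1+\int_1^{\varepsilon^{-2}}1_{\{r\le y^{-1/2}\}}\,dy\Big). \tag{2.2}$$

We use the following theorem of H. Osada [15], [16]. For the Gaussian bounds see also [18, Theorem 2.1].

**Theorem 2.1.** *From every configuration $x$ of distinct points, (2.1) has a unique global strong solution, and no collision occurs. It is a strong Markov process. For some $\Lambda=\Lambda(N,\nu,\Gamma)$ and all $s>0$, its transition density satisfies*
$$\Lambda^{-1}s^{-N}e^{-\Lambda|x-y|^2/s}\le p_s(x,y)\le\Lambda s^{-N}e^{-|x-y|^2/(\Lambda s)}.$$

The equation is invariant under $X_t\mapsto\lambda X_{t/\lambda^2}$ for $\lambda\neq0$. Constants $c,C>0$ may depend on the model, the time horizon, the branching step and fixed exponents. They do not depend on starting points, on $n,\varepsilon,u,a$, or on the interval $I$, unless indicated.

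Integrating the Gaussian bounds gives, for $a,s>0$ and $0\le b<2$,
$$P_x(r_s\le a)\le\frac{Ca^2}{r(x)^2+s},\qquad E_xr_s^{-b}\le C(r(x)^2+s)^{-b/2}, \tag{2.3}$$
$$P_x(r_s\le a)\ge ca^2/s\quad\text{if } r(x)\le\sqrt s\text{ and }a\le\sqrt s, \tag{2.4}$$
$$P_x(|X^i_s-x_i|\le\sqrt s/2)\ge c,\qquad E_x\sup_{v\le s}|X_v-x|^4\le Cs^2. \tag{2.5}$$
The last bound uses Kolmogorov's criterion and scaling. The constants in (2.3)–(2.5) depend only on $N,\nu,\Gamma,b$. Under the prior, each $X^i_s$ has a density bounded uniformly in $s$, so
$$P(r_s\le a)\le Ca^2,\qquad Er_s^{-b}\le C. \tag{2.6}$$
The density of $X_s$ is bounded below on bounded sets, locally uniformly in $s>0$.

**Lemma 2.2.** *Let $I\subset[0,T]$ be a closed interval.*

(a) *$P(\min_Ir_s\le\varepsilon)\le C(|I|+\varepsilon)/L$, and $P(\min_{[0,T]}r_s\le\varepsilon)\ge c/L$.*

(b) *$EA^\varepsilon(I)\le C|I|L$ and $E[A^\varepsilon(I)^2]\le C|I|L^3$.*

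(c) *$P(A(I)>u)\le C(|I|+e^{-\sqrt u})/\sqrt u$ for $u\ge1$.*

(d) *Let $0<s_1<s_2<t$, and let $0\le\varphi\le1$ be not almost everywhere zero. There is $c=c(\varphi,s_1,s_2,t)>0$ such that, for $I\subset[s_1,s_2]$ and $u\ge u_0(I)$,*
$$E[\varphi(X_t);A(I)>u]\ge c|I|/\sqrt u .$$

*The upper bounds depend on the prior only through (2.6).*

*Proof.* (a) Let $\tau$ be the first time in $I$ with $r_s\le\varepsilon$. Let $\ell$ be the time spent in $\{r\le\varepsilon\}$ during $I+[0,\varepsilon]$. By (2.6), $E\ell\le C\varepsilon^2(|I|+\varepsilon)$. On $\{\tau\in I\}$, (2.4) gives
$$E[\ell\,|\,\mathcal F_\tau]\ge c\int_{\varepsilon^2}^{\varepsilon}\varepsilon^2s^{-1}ds=c\varepsilon^2L.$$
This proves the upper bound. The time spent in $\{r\le\varepsilon\}$ during $[0,T]$ has mean at least $c\varepsilon^2$ under the prior. By (2.3) its mean from any starting point is at most $C\varepsilon^2L$. The strong Markov property gives the lower bound.

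(b) The first bound follows from (2.2) and (2.6). By (2.2) and (2.3),
$$E_x|h_\varepsilon(X_s)|^2\le C\min(\varepsilon^{-2},1+L/s).$$
Hence $\sup_xE_xA^\varepsilon_T\le CL^2$. The Markov property gives $E[A^\varepsilon(I)^2]\le2EA^\varepsilon(I)\sup_xE_xA_T^\varepsilon$.

(c) We have $A(I)=A^\varepsilon(I)$ unless $\min_Ir_s\le\varepsilon$. Use (a), (b) and Markov's inequality with $L=\sqrt u$.

(d) Let
$$\xi=\int_I|h(X_s)|^21_{\{r_s>\varepsilon\}}ds\le\min(A(I),A^\varepsilon(I)).$$
For a small fixed $b$, we have $|h(x)|\ge c/|x_1|$ on the set where $|x_1|<b$ and $1\le|x_j|\le2$ for $j\ge2$. On this set, the density of $X_s$ and $E_x\varphi(X_{t-s})$ are bounded below for $s\in[s_1,s_2]$. Therefore $E[\varphi(X_t)\xi]\ge c_1|I|L$ for small $\varepsilon$.

Integrating (c) gives $E[\xi\wedge u]\le C_1|I|\sqrt u$ for large $u$. Choose $L=2C_1\sqrt u/c_1$. Then $E[\varphi(X_t)\xi;\xi>u]\ge c_1|I|L/2$. By the Cauchy–Schwarz inequality and (b),
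$$E[\varphi(X_t);\xi>u]\ge\frac{c|I|^2L^2}{|I|L^3}\ge\frac{c|I|}{\sqrt u}. \qquad\square$$

Thus $A_T<\infty$ almost surely and the filter is well defined, although $EA_T=\infty$.

## 3. Nonlinear Filtering Problem for a Velocity Probe

We fix jointly measurable versions of the Wiener integrals. For a functional $\Psi$ of the signal and observation paths on $[0,t]$, put $\rho_t(\Psi)=\tilde E[\Psi Z_t|\mathcal Y_t]$. Then $\tilde E\rho_t(\Psi)=E\Psi(X,Y)$.

Let $X'$ be an independent copy of $X$, and put $r'_s=r(X'_s)$. For nonnegative functionals of the signal alone, integrating out $Y$ gives
$$\tilde E[\rho_t(\Psi)\rho_t(\Psi')]=E\Big[\Psi(X)\Psi'(X')\exp\int_0^th(X_s)\cdot h(X'_s)\,ds\Big]. \tag{3.1}$$
The same identity holds with different sensors in the two factors. The exponent is bounded by $\beta^2O_t$, where the *overlap* is
$$O_t=\int_0^t\frac{ds}{r_sr'_s}.$$

**Lemma 3.1.** *Let $0<\gamma<1$ and $F_t(x)=t^{\gamma/2-1}r(x)^{-\gamma}$. There is $\lambda_\gamma>0$, depending only on $\gamma,N,\nu,\Gamma$, such that for $0\le\lambda\le\lambda_\gamma$ and all $t,a>0$,*
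$$E_{x,x'}e^{\lambda O_t}\le1+CtF_t(x'), \tag{3.2}$$
$$E_{x,x'}[e^{\lambda O_t};r'_t\le a]\le Ca^2F_t(x'), \tag{3.3}$$
$$E_{x,x'}\int_0^te^{\lambda O_s}1_{\{r_s\le a\}}F_{t-s}(X'_s)\,ds\le Ca^2F_t(x). \tag{3.4}$$
*In particular, $Ee^{\lambda O_t}<\infty$ under the prior.*

*Proof.* For $0\le b<2$ and $r>0$ we have
$$\int_0^ts^{-b/2}(r^2+s)^{-(2+\gamma-b)/2}(t-s)^{\gamma/2-1}ds\le Ct^{\gamma/2-1}r^{-\gamma}. \tag{3.5}$$
On $[0,t/2]$, bound the last factor by $Ct^{\gamma/2-1}$ and integrate the other two over $(0,\infty)$. On $[t/2,t]$, their product is at most $2r^{-\gamma}/t$.

Put $V=1/(r(x)r(x'))$ and
$$\mathcal Gf(t,x,x')=\int_0^tE_{x,x'}f(t-s,X_s,X'_s)\,ds.$$
Write $F=F_t(x)$ and $F'=F_t(x')$. By independence, (2.3), and (3.5) with $b=1$ and $b=\gamma$,
$$\mathcal G(VF)\le C_\gamma F,\qquad\mathcal G(VF')\le C_\gamma F',\qquad\mathcal G(1_{\{r(x)\le a\}}F')\le Ca^2F. \tag{3.6}$$
Set $\lambda_\gamma=1/(2C_\gamma)$. Expand the exponential in time-ordered integrals and use the Markov property. Each of the three left sides becomes $\sum_{k\ge0}\lambda^k(\mathcal GV)^kf$, where $\mathcal GV$ denotes the operator $f\mapsto\mathcal G(Vf)$.

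For (3.3), $f=P_{x'}(r_t\le a)\le Ca^2F'$. For (3.4), $f=\mathcal G(1_{\{r(x)\le a\}}F')\le Ca^2F$. For (3.2), $f=1$, and at times $s\le t$ we have
$$\mathcal G(V)(s,x,x')\le Cs^{\gamma/2}r(x')^{-\gamma}\le CtF_s(x').$$
In each case (3.6) bounds the series by a geometric one. $\square$

**Lemma 3.2.** *Suppose $2\beta^2\le\lambda_{1/2}$. For fixed $t>0$, all $a>0$ and all large $u$,*
$$E[e^{\beta^2O_t};\,r'_t\le a,\ A_t>u]\le Ca^2/\sqrt u+Ce^{-\sqrt u/2}.$$

*Proof.* Take $\gamma=1/2$, $\lambda=\beta^2$, $L=\sqrt u$ and $\Phi=e^{\lambda O_t}1_{\{r'_t\le a\}}$. Then $E\Phi^2\le C$ and $E\Phi\le Ca^2$. The Markov property, (3.3) and (3.4) give
$$E\Big[\Phi\int_0^t1_{\{r_s\le b\}}ds\Big]\le Ca^2b^2\qquad(b>0).$$
By (2.2), $E[\Phi A^\varepsilon_t]\le Ca^2L$. Hence $E[\Phi;A^\varepsilon_t>u]\le Ca^2/\sqrt u$.

It remains to bound $E[\Phi;\tau\le t]$, where $\tau$ is the first time with $r_s\le\varepsilon$. Let
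$$D=\{\tau\le t-\varepsilon,\ r'_\tau\ge\sqrt\varepsilon\}.$$
By Lemma 2.2(a), (2.6) and independence, $\{\tau\le t\}\setminus D$ has probability at most $C\varepsilon$. It therefore contributes at most $C\sqrt\varepsilon$. By (3.3),
$$E[\Phi;D]\le Ca^2E[e^{\lambda O_\tau}F_{t-\tau}(X'_\tau);D].$$

On $D$, for $\varepsilon^2\le s<\varepsilon$, (2.4) and (2.5) show that $\{r_{\tau+s}\le\varepsilon,\ r'_{\tau+s}\le2r'_\tau\}$ has conditional probability at least $c\varepsilon^2/s$. On this event
$$e^{\lambda O_{\tau+s}}F_{t-\tau-s}(X'_{\tau+s})\ge\tfrac12e^{\lambda O_\tau}F_{t-\tau}(X'_\tau).$$
Integrate in $s$ and compare with (3.4) at radius $\varepsilon$. We obtain
$$c\varepsilon^2L\,E[e^{\lambda O_\tau}F_{t-\tau}(X'_\tau);D]\le C\varepsilon^2.$$
Thus $E[\Phi;D]\le Ca^2/L$. $\square$

**Lemma 3.3.** *For each $t$ there is a deterministic $c>0$ such that $\rho_t(1)\ge c$ almost surely.*

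*Proof.* The dynamics are invariant under $x\mapsto-x$, and $h$ is odd. The prior dominates the even function $p_*(x)=\min(p_0(x),p_0(-x))>0$. Pairing each path with its reflection and using $\cosh\ge1$ gives
$$\rho_t(1)\ge\int p_*(x)E_xe^{-A_t/2}dx>0.\qquad\square$$

## 4. Particle Filter Methods

**Branching at fixed times.** This is the algorithm of [1, Chapter 9] and [21]. Fix $\delta>0$, and draw $n$ independent particles from the prior. On each interval $(k\delta,(k+1)\delta]$ the particles $X_j$ move independently according to (2.1). The weight $a_j(t)$ is $Z_{k\delta,t}$ evaluated along the path of $X_j$. With $\psi_0=1$ and $\psi_k=\rho^n_{k\delta}(1)$, define
$$\rho^n_t=\frac{\psi_k}n\sum_{j=1}^na_j(t)\delta_{X_j(t)},\qquad\pi^n_t=\frac{\rho^n_t}{\rho^n_t(1)}.$$

At the end of the interval, after the estimate is recorded, particle $j$ is replaced by $o_j$ copies of weight one. Let $\bar a_j$ be the normalized weights. We require $\sum_jo_j=n$ and, conditionally on $Y$ and the past of the algorithm,
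$$Eo_j=n\bar a_j,\qquad\operatorname{Var}\Big(\sum_jo_jf_j\Big)\le n\sum_j\bar a_jf_j^2\quad\text{for all }f_j\ge0. \tag{4.1}$$
The branching uses no future observations. Multinomial resampling satisfies (4.1). So does the rule in [21], whose offspring numbers are nonpositively correlated and have variances at most $n\bar a_j$.

We define $\rho^n_t(\Psi)$ for path functionals by using ancestral paths. Induction over the moving and branching steps gives, for $\Psi\ge0$,
$$\tilde E[\rho^n_t(\Psi)\,|\,\mathcal Y_t]=\rho_t(\Psi),\qquad\tilde E\rho^n_t(\Psi)=E\Psi(X,Y). \tag{4.2}$$

**Branching on the energy clock.** The second algorithm uses independent branching, as in [6], at times chosen separately for each particle, in the spirit of [11]. Set $\varepsilon=1/n$ and draw $n$ independent particles from the prior. Each particle follows (2.1) and accumulates the weight $Z^\varepsilon$ from its birth.

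When the energy $A^\varepsilon$ accumulated since its birth reaches one, a particle of weight $a$ is replaced by $\lfloor a\rfloor$ or $\lfloor a\rfloor+1$ copies of weight one. The choice has mean $a$ and is made independently for each particle. This offspring number $o$ satisfies $E[o(o-1)]\le a^2$. Lifetimes are at least $\varepsilon^2/\beta^2$, so there is no explosion. Define
$$\hat\rho^n_t=\frac1n\sum_{j\text{ alive}}a_j(t)\delta_{X_j(t)}.$$
Let $\hat\pi^n_t$ be its normalization, or the prior if no particle survives.

## 5. Convergence Rate of the Branching Particle Filter

Throughout this section $\delta,t>0$ are fixed.

**Lemma 5.1.** *If $0\le\varphi\le1$ and $\Psi=\varphi(X_t)1_{\{A_t\le u\}}$, then*
$$\tilde E|\rho^n_t(\Psi)-\rho_t(\Psi)|\le Ce^{u/2}/\sqrt n .$$

*Proof.* Let $m=\lceil t/\delta\rceil$ and $t_k=k\delta\wedge t$. For a path $x$ on $[0,t_k]$, let $v_k(x)$ be the average of $\Psi Z_{t_k,t}$ over continuations of $x$, with $Y$ frozen. Thus $v_m=\Psi$.

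Under $\tilde P$, the function $v_k$ depends only on increments of $Y$ that are independent of the algorithm up to time $t_k$. Jensen's inequality gives
$$\tilde Ev_k(x)^2\le\tilde E_{x(t_k)}[Z_{t-t_k}^2;A_{t-t_k}\le u]\le e^u .$$
The same bound holds for the second moment of $a_j(t_{k+1})v_{k+1}(X_j)$, given the algorithm up to time $t_k$.

Write $\rho^n_{t_k+}$ for the measure just after branching. The error is the sum of $\rho^n_{t_1}(v_1)-\rho_t(\Psi)$ and the differences
$$\rho^n_{t_k+}(v_k)-\rho^n_{t_k}(v_k),\qquad\rho^n_{t_{k+1}}(v_{k+1})-\rho^n_{t_k+}(v_k),\qquad1\le k<m.$$
Each term is centered given $Y$ and the preceding steps of the algorithm. Bound its conditional variance by (4.1) for a branching step, and by independence for a moving step. Then average over the increments of $Y$ after $t_k$. The resulting conditional second moment is at most $\psi_k^2e^u/n$, with $k=0$ for the first term. Take square roots and use $\tilde E\psi_k=1$. $\square$

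For an interval $I\subset[0,t]$ and a path $x$ whose energy on $I$ exceeds $u$, let $I(x,u)$ be the initial part of $I$ on which the energy equals $u$. Define a set of pairs $(x,Y)$ by
$$G_I=\Big\{A(I)>u,\ \int_{I(x,u)}h(x_s)\cdot dY_s\ge u\Big\}.$$
The next lemma shows that the true path belongs to this set far more often than a simulated one.

**Lemma 5.2.** *For every fixed path $x$, $\tilde P((x,Y)\in G_I)\le e^{-u/2}$. If $Y$ is generated by $X$ and $X'$ is an independent copy, then*
$$P((X,Y)\in G_I\,|\,X)=\tfrac121_{\{A(I)>u\}},\qquad P((X',Y)\in G_I)\le Ce^{-cu}.$$

*Proof.* Given the paths, the integral is Gaussian with variance $u$. In the three cases its mean is $0$, $u$, and at most $\beta^2O_t$. In the last case the probability is at most $P(\beta^2O_t>u/2)+e^{-u/8}$, and Lemma 3.1 applies. $\square$

Note that this lemma places no restriction on $\sigma$.

**Theorem 5.3.** *Let $\sigma,\delta,t>0$, and let $0\le\varphi\le1$ be measurable and not almost everywhere zero. For all large $n$,*
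$$\frac{c(\varphi)}{\sqrt{\log n}}\le\tilde E|\rho^n_t(\varphi)-\rho_t(\varphi)|\le\frac C{\sqrt{\log n}},\qquad E|\pi^n_t(\varphi)-\pi_t(\varphi)|\le\frac C{\sqrt{\log n}}.$$

*Proof.* Split $\varphi(X_t)$ according to whether $A_t\le u=\frac12\log n$. By Lemma 5.1 and (4.2), the unnormalized error is at most $Cn^{-1/4}+2P(A_t>u)$. Lemma 2.2(c) and (1.3) give both upper bounds.

For the lower bound, let $s=\min(\delta,t/2)$, $I=[s/2,s]$ and $u=H\log n$. Let $\mathcal E$ be the event that one of the $n$ initial particles, paired with $Y$, belongs to $G_I$. Under $P$ these particles are independent copies of the signal, independent of $Y$. Lemma 5.2 gives $P(\mathcal E)\le Cne^{-cu}\le1/n$ for a large fixed $H$.

Outside $\mathcal E$, no ancestral path belongs to $G_I$. Hence (1.2) and (4.2) give
$$
\begin{aligned}
\tilde E|\rho^n_t(\varphi)-\rho_t(\varphi)|&\ge\tilde E[\rho^n_t(\varphi)-\rho_t(\varphi);\mathcal E]\\
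&\ge\tilde E\rho^n_t(\varphi1_{G_I})-P(\mathcal E)\\
&\ge\tfrac12E[\varphi(X_t);A(I)>u]-1/n .
\end{aligned}
$$
Lemma 2.2(d) completes the proof. $\square$

*Remark 5.4.* The lower bound persists when $h_\varepsilon$ replaces $h$ in both the model and the algorithm, provided $\varepsilon\le\exp(-C\sqrt{\log n})$. Indeed, the variable $\xi$ in Lemma 2.2(d) is then dominated by $A^\varepsilon(I)$, and Lemma 5.2 is unchanged. For a probe of radius $\varepsilon$, the logarithmic regime therefore lasts until $n$ is at least $\exp(c\log^2(1/\varepsilon))$. This exceeds every power of $1/\varepsilon$.

Normalization could in principle cancel the error. We now show that it does not restore an algebraic rate.

**Theorem 5.5.** (a) *Suppose $\sigma$ is so large that $2\beta^2\le\lambda_{1/2}$. For all $\delta,t>0$ there is a continuous $\varphi$ with $0\le\varphi\le1$ such that*
$$\liminf_{n\to\infty}\sqrt{\log n}\;E|\pi^n_t(\varphi)-\pi_t(\varphi)|>0 .$$

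(b) *Let $\sigma>0$ be arbitrary and $0<t\le\delta$. If $0\le\varphi\le1$ takes the values $0$ and $1$ on sets $D_0$ and $D_1$ of positive measure, then*
$$\limsup_{n\to\infty}\,(\log n)^{3/2}E|\pi^n_t(\varphi)-\pi_t(\varphi)|>0 .$$

*Proof.* (a) Choose a continuous $\varphi$ with $1_{\{r\le a/2\}}\le\varphi\le1_{\{r\le a\}}$, where $a$ is small and will be fixed last. Let
$$I_j=[t-2\cdot4^{-j},\,t-4^{-j}],\qquad j_0\le j\le\log_2(1/a).$$
Here $j_0$ is chosen so that these intervals lie after $t/2$ and after the last branching time before $t$. They are separated by positive gaps. Put $u=4\log n$ and $G=\bigcup_jG_{I_j}$.

*Step 1: the mass of $G$ near the probe.* Let $\zeta$ be the first time in $I_j$ at which the energy accumulated in $I_j$ is at least $2u$ and $r_\zeta\le2^{-j}$. If $A(I_j)>3u$, the energy still to be accumulated after level $2u$ forces $|h|^2\ge u4^j$ at some later time in $I_j$. So $\zeta$ exists once $u\ge\beta^2$.

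By Lemma 2.2(d) with the constant test function, $\zeta$ exists with probability at least $c4^{-j}/\sqrt u$. By (2.4), $P(r_t\le a/2\,|\,\mathcal F_\zeta)\ge ca^24^j$. Thus, for large $n$,
$$E[\varphi(X_t);G_{I_j}]\ge ca^2/\sqrt u,$$
with $c$ independent of $a$ and $j$.

For $i<j$, apply the Markov property at the end of $I_i$. After the gap, each vortex has a bounded density, uniformly in the starting point. Lemma 2.2(c) then gives
$$P(A(I_i)>u,\ A(I_j)>u)\le C(a)/u.$$
By Bonferroni's inequality, for small $a$ and then large $n$,
$$E[\varphi(X_t);G]\ge ca^2\log(1/a)/\sqrt{\log n}. \tag{5.1}$$

*Step 2: the particles miss $G$.* Let $\mathcal E$ be the event that some particle of the last generation belongs to $G$. Under $\tilde P$ these particles are independent of the increments of $Y$ after the last branching. Lemma 5.2 gives $\tilde P(\mathcal E)\le C(a)/n$. Since $\tilde E\rho_t(1)^2<\infty$ by (3.1) and Lemma 3.1, (1.2) yields $P(\mathcal E)\le C(a)/\sqrt n$.

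*Step 3: normalization.* Let $u'=\frac12\log n$ and
$$m=\rho_t(1_{\{A_t\le u'\}}),\qquad m^n=\rho^n_t(1_{\{A_t\le u'\}}).$$
Lemma 5.1 gives $\tilde E|m-m^n|\le Cn^{-1/4}$. Since $m^n\le\rho^n_t(1)$, outside $\mathcal E$ we have
$$m\,\pi^n_t(\varphi)\le\rho^n_t(\varphi1_{G^c})+|m-m^n|.$$
On $\mathcal E$ the left side is at most $\rho_t(1)$. Consequently,
$$\tilde E[m\,\pi^n_t(\varphi)]\le E[\varphi(X_t);G^c]+C(a)n^{-1/4}.$$

On the other hand, Lemma 3.3 gives $\pi_t(\varphi)\le C\rho_t(\varphi)$. By (3.1) and Lemma 3.2,
$$
\begin{aligned}
\tilde E[m\,\pi_t(\varphi)]&=E\varphi(X_t)-\tilde E\big[\pi_t(\varphi)\rho_t(1_{\{A_t>u'\}})\big]\\
&\ge E\varphi(X_t)-\frac{Ca^2+o(1)}{\sqrt{\log n}} .
\end{aligned}
$$
Subtract the two estimates, and use $0\le m\le\rho_t(1)$, (1.2) and (5.1). This gives
$$\liminf_{n\to\infty}\sqrt{\log n}\;E|\pi^n_t(\varphi)-\pi_t(\varphi)|\ge a^2\big(c\log(1/a)-C\big),$$
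which is positive for small $a$.

(b) Constants in this part may depend on $\varphi$. Put $\Delta=|\varphi(X_t)-\pi_t(\varphi)|$, $R=Z_t/\rho_t(1)$ and $I=[t/8,t/4]$. Let $\rho^x$ be the unnormalized filter started from $x$. Conditioning on $(X,Y)$ up to time $t/2$ gives
$$E[\Delta\,|\,\mathcal F_{t/2}]\ge\kappa(X_{t/2}),\qquad\kappa(x)=\tilde E\min\big(\rho^x_{t/2}(D_0),\rho^x_{t/2}(D_1)\big).$$
Here $0<\kappa\le1$ almost everywhere, since the transition density is positive. Lemmas 2.2 and 5.2 give $E[\Delta;G_I]\ge c/\sqrt u$ and $P(G_I)\le C/\sqrt u$. For a large fixed $H\ge2$, it follows that
$$E[(\Delta-1/H)^+;G_I]\ge c/\sqrt u .$$

By a change of measure and Lemma 5.2,
$$P(G_I,\ R\le y)\le y\,P((X',Y)\in G_I)\le Cye^{-cu}.$$
Given $X$, the variable $\log Z_t$ is Gaussian with mean $A_t/2$ and variance $A_t$. Also $E[1/\rho_t(1)]=1$. Hence
$$P(\log R>3v)\le P(A_t>v)+2e^{-v}\le C/\sqrt v .$$
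For suitable constants $c'$ and $C'$ we conclude that
$$E[(\Delta-1/H)^+;\ c'u\le\log R\le C'u]\ge c/\sqrt u .$$
This range meets $O(u)$ dyadic intervals. So for each large $u$ there is $n$ with $\log n\asymp u$ and
$$E[(\Delta-1/H)^+;\ 2Hn<R\le4Hn]\ge cu^{-3/2}. \tag{5.2}$$

Given $Y$, the variables $R_j=a_j(t)/\rho_t(1)$ are independent with mean one. The events
$$\Big\{2Hn<R_j\le4Hn,\ \sum_{i\ne j}R_i\le2n\Big\},\qquad j=1,\dots,n,$$
are disjoint, and the second condition has conditional probability at least $1/2$. On the $j$th event, $|\pi^n_t(\varphi)-\varphi(X_j(t))|\le1/H$. Therefore
$$E|\pi^n_t(\varphi)-\pi_t(\varphi)|\ge\frac n2\,\tilde E[\rho_t(1)(\Delta-1/H)^+;\ 2Hn<R\le4Hn].$$
On this event $\rho_t(1)\ge Z_t/(4Hn)$. The right side is thus at least $1/(8H)$ times the left side of (5.2). $\square$

## 6. Phase Transition in the Observation Noise

Fix $t>0$. We consider the error caused by cutting off the sensor and the best error achievable from $M$ samples:
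$$d(\varepsilon)=\tilde E|\rho^\varepsilon_t(1)-\rho_t(1)|,\qquad e(M)=\inf\tilde E|\rho_t(1)-f(Y_{s_1},\dots,Y_{s_M})|.$$
The infimum is over all deterministic times $s_1,\dots,s_M\in[0,t]$ and all measurable functions $f$.

**Lemma 6.1.** *For every $\sigma>0$,*
$$d(\varepsilon)\le C/L,\qquad e(M)\le d(\varepsilon)+C\varepsilon^{-2}M^{-1/2}.$$

*Proof.* We have $d(\varepsilon)\le\tilde E|Z^\varepsilon_t-Z_t|\le2P(\min_{[0,t]}r_s\le\varepsilon)$, so Lemma 2.2(a) gives the first bound.

For the second, freeze $h_\varepsilon(X_s)$ on each interval of a uniform partition into $M$ parts. The resulting likelihood depends only on the $M$ grid values of $Y$. The $L^1$ distance between the densities of two shifts of Wiener measure is at most the $L^2$ distance between their drifts. The function $h_\varepsilon$ has Lipschitz constant $C\varepsilon^{-2}$. By (2.5), the mean distance between the drifts is at most $C\varepsilon^{-2}M^{-1/2}$. $\square$

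**Lemma 6.2.** *Let $0<\alpha<1$ and $\beta^2<(1-\alpha)\lambda_{1/2}$. For $|\varphi|\le1$,*
$$\tilde E(\rho^\varepsilon_t(\varphi)-\rho_t(\varphi))^2\le C\varepsilon^{2\alpha^2}.$$

*Proof.* Put $g=h-h_\varepsilon$ and $h^\theta=h_\varepsilon+\theta g$ for $0\le\theta\le1$. Then $|h^\theta|\le\beta/r$. By (3.1), the left side is at most the mean absolute value of the mixed second difference of
$$(\theta,\theta')\mapsto\exp\int_0^th^\theta(X_s)\cdot h^{\theta'}(X'_s)\,ds$$
over the unit square. Differentiating in $\theta$ and $\theta'$ bounds this by $E[e^{\beta^2O_t}\xi]$, where
$$\xi=\int_0^t|g(X_s)||g(X'_s)|\,ds+\beta^2\int_0^t\frac{|g(X_s)|}{r'_s}ds\int_0^t\frac{|g(X'_v)|}{r_v}dv .$$

We have $|g|\le\beta\varepsilon^\alpha r^{-1-\alpha}$. By (2.6), the first term has mean at most $C\varepsilon^{2\alpha}$. Fix $b\in(\alpha,1)$. Conditioning at the earlier of the times $s,v$ and using (2.3) and (2.6), we get
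$$E[r_s^{-1-\alpha}r_v^{-1}]\le C|s-v|^{-b/2}\,Er_{s\wedge v}^{-(2+\alpha-b)}\le C|s-v|^{-b/2}.$$
The two replicas are independent and $|s-v|^{-b}$ is integrable. Hence $E\xi\le C\varepsilon^{2\alpha}$.

Finally, $\xi\le\beta^2O_t+\beta^4O_t^2$. Hölder's inequality and Lemma 3.1 give
$$E[e^{\beta^2O_t}\xi]\le(E\xi)^\alpha\big(E[\xi e^{\beta^2O_t/(1-\alpha)}]\big)^{1-\alpha}\le C\varepsilon^{2\alpha^2}.\qquad\square$$

**Theorem 6.3 (Large noise).** *For each $\eta\in(0,1)$ there is $\sigma_1=\sigma_1(\eta,N,\nu,\Gamma)$ such that the following holds for $\sigma\ge\sigma_1$ and every $t>0$. The likelihood satisfies*
$$\tilde E\rho_t(1)^2<\infty,\qquad d(\varepsilon)\le C\varepsilon^{1-\eta/2},\qquad e(M)\le CM^{-1/10}.$$
*For $|\varphi|\le1$ and $n\ge2$, the filter branching on the energy clock satisfies*
$$\tilde E(\hat\rho^n_t(\varphi)-\rho_t(\varphi))^2\le Cn^{-1+\eta},\qquad E|\hat\pi^n_t(\varphi)-\pi_t(\varphi)|\le Cn^{-(1-\eta)/2}.$$
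*Under $P$, the expected number of particles created before time $t$ is at most $Cn(\log n)^{3/2}$.*

*Proof.* Take $2\alpha^2=2-\eta$ and $\gamma=\eta/2$. Choose $\sigma_1$ so that Lemma 6.2 applies and $2\beta^2\le\lambda_\gamma$. The first three assertions follow from (3.1) and Lemmas 3.1, 6.2 and 6.1, the last with $\varepsilon=M^{-1/5}$.

Now let $\varepsilon=1/n$, and let $\tau_k$ be the time at which $A^\varepsilon$ reaches $k$. Branching times depend only on particle paths. We may therefore assign paths to all potential descendants in advance. Given these paths and $Y$, the offspring numbers are independent, with means equal to the weights. Summing over lines of descent gives $\tilde E[\hat\rho^n_t(\varphi)|\mathcal Y_t]=\rho^\varepsilon_t(\varphi)$.

Given $Y$, the $n$ families are independent and identically distributed. Let $S$ be the total weight of one family at time $t$. Then
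$$\tilde E(\hat\rho^n_t(\varphi)-\rho^\varepsilon_t(\varphi))^2\le n^{-1}\tilde ES^2 .$$
Separate the diagonal terms of $S^2$, and group the others by their last common ancestor. Using $E[o(o-1)]\le a^2$, we obtain
$$
\begin{aligned}
\tilde ES^2\le{}&\sum_{k\ge0}\tilde E\big[Z^\varepsilon_{\tau_k}(Z^\varepsilon_{\tau_k,t})^2;\ \tau_k<t\le\tau_{k+1}\big]\\
&+\sum_{k\ge1}\tilde E\big[Z^\varepsilon_{\tau_{k-1}}(Z^\varepsilon_{\tau_{k-1},\tau_k})^2Z^\varepsilon_{\tau_k,t}\,\bar Z^\varepsilon_{\tau_k,t};\ \tau_k<t\big].
\end{aligned}
$$
Here $\bar Z^\varepsilon$ is the weight of an independent continuation from $X_{\tau_k}$.

Given the paths, factors on disjoint time intervals are independent. Each squared factor has mean at most $e$. Since $\sum_{k\ge1}P(\tau_k<t)\le EA^\varepsilon_t$, we get
$$\tilde ES^2\le e+e\,EA^\varepsilon_t\ \sup_xE_{x,x}\exp\int_0^t|h_\varepsilon(X_s)||h_\varepsilon(X'_s)|\,ds .$$
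The integral over $[0,\varepsilon^2]$ is at most $\beta^2$. Apply the Markov property at $\varepsilon^2$, then (3.2) and (2.3). The supremum is at most $C\varepsilon^{-\gamma}$, so $\tilde ES^2\le CL\varepsilon^{-\gamma}$.

Together with Lemma 6.2, this bounds the mean square error by
$$C\big(n^{-2+\eta}+n^{-1+\eta/2}\log n\big)\le Cn^{-1+\eta}.$$
The normalized bound follows from (1.3).

Given $Y$, the mean number of births in generation $k\ge1$ before time $t$ is $n\tilde E[Z^\varepsilon_{\tau_k};\tau_k<t\,|\,\mathcal Y_t]$. By (1.2) and the computation in (3.1), the total mean under $P$ is at most $n+nE[e^{\beta^2O_t}A^\varepsilon_t]$. The Cauchy–Schwarz inequality and Lemma 2.2(b) bound this by $CnL^{3/2}$. $\square$

For small noise we show that a close passage of a vortex can be detected in the data. Let $U_1$ be the first component of the velocity $U$.

**Lemma 6.4.** *There are $\theta\in(0,\frac12]$ and $p>0$, depending only on $N,\nu,\Gamma$, such that whenever $r(x)\le\sqrt s$,*
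$$P_x\Big(\Big|\int_{2s}^{(2+\theta)s}U_1(X_v)\,dv-\int_s^{(1+\theta)s}U_1(X_v)\,dv\Big|\ge\theta\sqrt s\Big)\ge p .$$

*Proof.* By scaling we may take $s=1$. Choose $i$ with $|x_i|\le1$. For a small $b\le1$, consider configurations with vortex $i$ within $b/2$ of $(0,b)$ or of $(0,-b)$, and all other vortices at distance at least $1/2$ from the origin. The explicit form of $K$ gives $U_1\ge1$ for one of the two choices, and $U_1\le-1$ for the other.

By (2.5), choose $\theta$ so that, from any configuration, with probability at least $1/2$ no vortex moves by $b/4$ within time $\theta$.

With probability at least $c$ we have $|X^i_{1+\theta}|\le2$. At time $1+\theta$ the integral over $[1,1+\theta]$ is known. Select the point $(0,\pm b)$ for which $U_1$ has the opposite sign to this integral, choosing either if it vanishes. By the Gaussian lower bound, with conditional probability at least $c(b)$, vortex $i$ is within $b/4$ of that point at time $2$ and all others are outside the unit disc. If no vortex then moves by $b/4$ during $[2,2+\theta]$, the two integrals differ by at least $\theta$. $\square$

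Put $\sigma_0=(p\theta/200)^{1/2}$.

**Lemma 6.5.** *Let $\sigma\le\sigma_0$. For every large integer $J$ and every set $\mathcal S\subset[0,t]$ of at most $2^J$ times, there is an event $\mathcal T\in\mathcal Y_t$ that is independent of $(Y_s)_{s\in\mathcal S}$ under $\tilde P$ and satisfies*
$$P(\mathcal T)\ge c/J,\qquad\tilde P(\mathcal T)\le C2^{-J},\qquad\tilde E[\rho^\varepsilon_t(1);\mathcal T]\le C2^{-J}\ \text{ if }\varepsilon\ge\beta2^{-J}.$$
*The constants do not depend on $J$ or $\mathcal S$.*

*Proof.* Call $g\in16^{-J}\mathbb Z\cap[0,t-4^{-J}]$ admissible if $(g,g+4^{-J})$ contains no point of $\mathcal S$. For $J<k\le2J$ and $s=4^{-k}$, define
$$\xi_k(g)=\frac{(Y^1_{g+(2+\theta)s}-Y^1_{g+2s})-(Y^1_{g+(1+\theta)s}-Y^1_{g+s})}{\sqrt{2\theta s}},$$
where $Y^1$ is the first component of $Y$. Let
$$\mathcal T=\Big\{\sum_k\xi_k(g)^2\ge25J\text{ for some admissible }g\Big\}.$$

Under $\tilde P$ and for fixed $g$, the $\xi_k(g)$ are independent standard Gaussians. For admissible $g$, each is the Wiener integral of a mean-zero function supported between consecutive sampling times. Hence $\mathcal T$ is independent of the samples. Moreover,
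$$\tilde P\Big(\max_g\sum_k\xi_k(g)^2\ge16J\Big)\le(t+1)16^J2^{J/2}e^{-4J}\le C2^{-J}. \tag{6.1}$$
The measure $\rho^\varepsilon_t(1)\,d\tilde P$ is the law of observations with drift $h_\varepsilon(X)$. If $\varepsilon\ge\beta2^{-J}$, this drift shifts each $\xi_k(g)$ by at most one. On $\mathcal T$ the Brownian part must then satisfy the event in (6.1). This proves both upper bounds.

Now work under $P$. Let $\tau$ be the first time with $r_s\le4^{-J}/2$, and let $g$ be the first grid point at or after $\tau$. Then $g$ is a stopping time. By Lemma 2.2(a), $P(\tau\le t/2)\ge c/J$. The same lemma bounds the probability that $\tau\le t/2$ and $g$ is inadmissible by $C|\mathcal S|4^{-J}\le C2^{-J}$. By (2.5), $r_g\le4^{-J}$ with probability at least $c$, given $\mathcal F_\tau$.

If $r_g\le4^{-J}$, Lemma 6.4 applies from time $g$ at each scale $4^{-k}$, $J<k\le2J$. With conditional probability at least $p$, the drift part of $\xi_k(g)$ has square at least $\theta/(2\sigma^2)$. The Brownian part is independent of it and symmetric. Hence, for each $k$,
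$$P\big(\xi_k(g)^2\ge\theta/(2\sigma^2)\,\big|\,\mathcal F_g\big)\ge p/2 .$$
The proportion of indices $k$ for which this inequality on $\xi_k(g)^2$ holds has conditional mean at least $p/2$. It is therefore at least $p/4$ with conditional probability at least $p/4$. In that case
$$\sum_k\xi_k(g)^2\ge Jp\theta/(8\sigma^2)\ge25J .$$
Thus $P(\mathcal T)\ge c/J$. $\square$

**Theorem 6.6 (Small noise).** *Let $\sigma\le\sigma_0(N,\nu,\Gamma)$ and $t>0$. Then $\tilde E[\rho_t(1)\log^+\rho_t(1)]=\infty$. For all small $\varepsilon$ and all large $M$,*
$$\frac c{\log(1/\varepsilon)}\le d(\varepsilon)\le\frac C{\log(1/\varepsilon)},\qquad\frac c{\log M}\le e(M)\le\frac C{\log M}.$$

*Proof.* The upper bounds follow from Lemma 6.1, with $\varepsilon=M^{-1/5}$ for the second.

Apply Lemma 6.5 with $\mathcal S=\emptyset$. By (1.2),
$$P(\rho_t(1)>2^{J/2})\ge P(\mathcal T)-2^{J/2}\tilde P(\mathcal T)\ge c/J .$$
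Summing over $J$ gives $E\log^+\rho_t(1)=\infty$, which is the first assertion. Taking $J=\lceil\log_2(\beta/\varepsilon)\rceil$ gives
$$d(\varepsilon)\ge P(\mathcal T)-\tilde E[\rho^\varepsilon_t(1);\mathcal T]\ge c/J .$$

Finally, let $f$ be a function of the observations at a set $\mathcal S$ of $M$ times, and take $J=\lceil\log_2M\rceil$. We may suppose that $\tilde E|\rho_t(1)-f|\le1$, so that $\tilde Ef\le2$. Since $f$ and $\mathcal T$ are independent under $\tilde P$,
$$\tilde E|\rho_t(1)-f|\ge P(\mathcal T)-\tilde Ef\;\tilde P(\mathcal T)\ge c/J .\qquad\square$$

*Remark 6.7.* The quantity $d(\varepsilon)$ is twice the total variation distance between the laws of the record $\sigma Y$ under the two sensors. Adding an independent Brownian motion increases $\sigma$ and cannot increase this distance. Theorems 6.3 and 6.6 therefore give, for each prior and each $t$, a critical value $\sigma_c\in(0,\infty)$. The error $d(\varepsilon)$ is bounded by a positive power of $\varepsilon$ when $\sigma>\sigma_c$, and by no such power when $\sigma<\sigma_c$.

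We do not determine $\sigma_c$, nor the exact rates between $\sigma_0$ and $\sigma_1$. For small noise, the exact order of the normalized particle error also remains open. Theorem 6.6 concerns the likelihood, and does not cover sampling times chosen adaptively from the data.

## References

1. Bain, A. and Crisan, D.: *Fundamentals of Stochastic Filtering*, Springer, New York, 2009.
2. Baras, P. and Goldstein, J. A.: The heat equation with a singular potential, *Trans. Amer. Math. Soc.* **284** (1984) 121–139.
3. Bhatt, A. G., Kallianpur, G., and Karandikar, R. L.: Uniqueness and robustness of solution of measure-valued equations of nonlinear filtering, *Ann. Probab.* **23** (1995) 1895–1938.
4. Bickel, P., Li, B., and Bengtsson, T.: Sharp failure rates for the bootstrap particle filter in high dimensions, *IMS Collections* **3** (2008) 318–329.
5. Chatterjee, S. and Diaconis, P.: The sample size required in importance sampling, *Ann. Appl. Probab.* **28** (2018) 1099–1135.
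6. Crisan, D., Gaines, J., and Lyons, T.: Convergence of a branching particle method to the solution of the Zakai equation, *SIAM J. Appl. Math.* **58** (1998) 1568–1590.
7. Davis, B. and Monroe, I.: Randomly started signals with white noise, *Ann. Probab.* **12** (1984) 922–925.
8. Del Moral, P.: *Feynman–Kac Formulae*, Springer, New York, 2004.
9. Hu, X.-L., Schön, T. B., and Ljung, L.: A basic convergence result for particle filtering, *IEEE Trans. Signal Process.* **56** (2008) 1337–1348.
10. Ide, K. and Ghil, M.: Extended Kalman filtering for vortex systems. Part I: Methodology and point vortices, *Dyn. Atmos. Oceans* **27** (1997) 301–332.
11. Kouritzin, M. A.: Residual and stratified branching particle filters, *Comput. Statist. Data Anal.* **111** (2017) 145–165.
12. Kouritzin, M. A. and Long, H.: On extending classical filtering equations, *Statist. Probab. Lett.* **78** (2008) 3195–3202.
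13. Le Provost, M., Baptista, R., Marzouk, Y., and Eldredge, J. D.: A low-rank ensemble Kalman filter for elliptic observations, arXiv:2203.05120 (2022).
14. Mukherjee, C., Shamov, A., and Zeitouni, O.: Weak and strong disorder for the stochastic heat equation and continuous directed polymers in $d\ge3$, *Electron. Commun. Probab.* **21** (2016), no. 61.
15. Osada, H.: A stochastic differential equation arising from the vortex problem, *Proc. Japan Acad. Ser. A Math. Sci.* **61** (1985) 333–336.
16. Osada, H.: Diffusion processes with generators of generalized divergence form, *J. Math. Kyoto Univ.* **27** (1987) 597–619.
17. Picard, J.: Approximation of nonlinear filtering problems and order of convergence, in: *Filtering and Control of Random Processes*, Lecture Notes in Control and Inform. Sci. **61** (1984) 219–236, Springer, Berlin.
18. Qian, Z. and Xi, G.: Parabolic equations with singular divergence-free drift vector fields, arXiv:1612.07727 (2016).
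19. Rebeschini, P. and van Handel, R.: Phase transitions in nonlinear filtering, *Electron. J. Probab.* **20** (2015), no. 7.
20. Revuz, D. and Yor, M.: *Continuous Martingales and Brownian Motion*, Third ed., Springer, Berlin, 1999.
21. Sritharan, S. S. and Xu, M.: Convergence of particle filtering method for nonlinear estimation of vortex dynamics, *Commun. Stoch. Anal.* **4** (2010) 443–465.
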